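\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bC}{\overline{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Utility maximization under endogenous pricing:\\
short proofs of the FBSDE theorems, with two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the results of Nguyen and Stadje that characterize optimal investment under endogenous price impact by a forward-backward stochastic differential equation (FBSDE) and establish its solvability. The main tool is a perturbation that is stopped before it changes wealth by more than one unit, and is scaled towards not trading. If the closure of the set of attainable exposures is convex, or only star-shaped, this yields the necessary condition with no integrability hypothesis. In the convex case we obtain existence for drivers of quadratic growth, for satiated utilities of quadratic decay, and for exponential utility, with no growth condition on marginal utility. Two of the original statements are false as printed: necessity for arbitrary sets of exposures, and one of the two alternatives in the verification theorem. We give counterexamples and prove corrected versions. The first assumes that expected utility stays finite after a small loss of cash, and the second that the backward component is bounded below.
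\end{abstract}

\section{Introduction}

This paper is concerned with a large investor who trades at the indifference prices of a market maker. The market maker values positions by a $g$-expectation, so the investor's wealth depends nonlinearly on her strategy. The main result of Nguyen and Stadje \cite{NS} is that optimality in this model is characterized by a coupled FBSDE (their Theorems 3.2, 3.4 and 3.6), and that this FBSDE is solvable in three cases (their Theorem 3.14).\footnote{All statements and numbers quoted from \cite{NS} are those of the arXiv version. We have not compared it with the journal text.}

Our contributions are the following.
a) We prove necessity by testing optimality only against perturbations whose effect on wealth is bounded. Such a perturbation can be paired with any integrable marginal utility, so no moment estimates or directional derivatives are needed. When the closure of the set of exposures is star-shaped, a small scaling of the whole position supplies the integrability, which therefore need not be assumed.
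b) In the convex case, under the integrability hypotheses of \cite{NS}, a single inequality gives sufficiency together with uniqueness for every convex driver. We use neither BMO martingales nor uniqueness theorems for BSDEs.
c) By a), every maximizer in the convex case solves the FBSDE, so for existence it is enough to find a bounded maximizing sequence. The longest argument of \cite{NS} on this subject, for satiated utility, passes through convex combinations of terminal wealths, a convergence lemma and the stability of BSDEs. We replace it by one application of It\^o's formula.
d) We show that Theorem 3.2 of \cite{NS} fails for general sets of exposures, and that alternative (b) of their Theorem 3.6 fails even without price impact. These two statements are proved here in corrected form. The counterexamples play no role in the proofs.

The model comes from Fukasawa and Stadje \cite{FS} and is related to that of Bank and Kramkov \cite{BK}. Without price impact, the FBSDE is due to Horst, Hu, Imkeller, R\'eveillac and Zhang \cite{H}, who assume square integrability of marginal utility and uniform integrability of difference quotients. Santacroce and Trivellato \cite{ST} extended it to continuous semimartingales. Santacroce, Siri and Trivellato \cite[Proposition 2.1]{SST} observed that \cite{ST} lacks an integrability condition on the perturbed utility, and added it as a hypothesis. The same condition is missing from the monotone convergence step in \cite{NS}. Related difficulties at the boundary of the domain of expected utility are studied in \cite{BC}.

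The closest proofs to ours are those of \cite{H,NS}. From \cite{H} we keep the construction of the backward component from marginal utility and the change of measure used for verification. From \cite{NS} we keep the use of exposure as the control, monotone difference quotients, weak compactness and stopping at satiation. Exponential utility is treated as in \cite{HIM,NS}. Scaling an optimizer is a familiar device in duality theory \cite{KS}, and star-shaped constraints appear in \cite{N}. Our energy estimate is the standard one for Lipschitz BSDEs \cite{EPQ}, and our martingale criterion is a variant of the entropy bound for exponential utility, see \cite{HLT}.

Section 2 describes the model. Section 3 states the three theorems and the two counterexamples, and Section 4 concludes. The theorems are proved in Appendices A and B, and the counterexamples in Appendix C. We do not treat the backward SPDEs of \cite{NS}.

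\section{The model setting}

\subsection{The market and the wealth process}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration $(\cF_t)$, and let $\mathcal P$ be the progressive $\sigma$-field. All processes are progressive, relations between them hold $\mathrm d\P\times\mathrm dt$-a.e., and $\|\cdot\|$ is the norm of $L^2(\mathrm d\P\times\mathrm dt)$. The driver $g(t,\omega,z)$ is progressive, convex in $z$, and satisfies
\begin{equation}\label{g}
g(t,0)=0,\qquad |g(t,z)-g(t,z')|\le K(1+|z|+|z'|)|z-z'|.
\end{equation}
This covers both conditions (Hg) and (HL) of \cite{NS}. The market maker has a bounded endowment $H_{\mathrm M}$, and $n$ securities pay $S$ at time $T$. For $y\in\R^n$ let $(\Pi^y,\cZ^y)$ solve
\[
\mathrm d\Pi^y_t=g(t,\cZ^y_t)\dd t-\cZ^y_t\dd W_t,\qquad \Pi^y_T=H_{\mathrm M}-yS .
\]
As part of the model, $y\mapsto\cZ^y_t(\omega)$ is continuous and $\cZ^0$ is bounded. In \cite[Section 2]{NS} these properties are secured, before the control problem is posed, by a Markovian assumption (B1) or a positive homogeneity assumption (B2). We make no other use of (B1) or (B2).

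A strategy $\theta$ has \emph{exposure} $v_t=\cZ_t^{\theta_t}-\cZ^0_t$ and is admissible if $\|v\|<\infty$. Put
\[
C_t=\{\cZ^y_t-\cZ^0_t:y\in\R^n\},\qquad f(t,v)=g(t,\cZ^0_t+v)-g(t,\cZ^0_t),
\]
and let $\bC_t$ be the closure of $C_t$. We often omit $t$. The wealth process of \cite{NS} is
\begin{equation}\label{X}
X^v_t=x_0-\int_0^t f(v_s)\dd s+\int_0^t v_s\dd W_s .
\end{equation}
We have $0\in C$ and $X^0=x_0$. The function $f$ is convex and satisfies \eqref{g} after enlarging $K$. Hence $v\mapsto X^v_T$ is concave, and
\begin{equation}\label{basic}
f(v)\ge-K|v|,\qquad \E\sup_t|X^v_t-X^w_t|\le c\,(1+\|v\|+\|w\|)\,\|v-w\|.
\end{equation}

We use the measurable selection theorem \cite{A} in the following form. The projection on $[0,T]\times\Omega$ of a set $B\in\mathcal P\otimes\mathcal B(\R^m)$ is progressive up to a null set, and there is a process $h$ with $(t,\omega,h_t(\omega))\in B$ a.e.\ on that projection. The graphs of $C$ and $\bC$ are such sets. Indeed, they equal $\bigcup_k\{d_k=0\}$ and $\{\inf_kd_k=0\}$, where $d_k(t,\omega,v)$ is the infimum of $|\cZ^y_t-\cZ^0_t-v|$ over rational $y$ with $|y|<k$.

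\subsection{The optimization problem}

The investor has a bounded endowment $H_L$ and a utility $U\in C^3(\R)$ with $U'>0$ and $U''<0$. For $A=C$ or $A=\bC$, let $\cA(A)$ be the set of $A$-valued processes with $\|v\|<\infty$, and consider
\begin{equation}\label{P}
\sup_{v\in\cA(A)}J(v),\qquad J(v)=\E[U(X^v_T+H_L)].
\end{equation}
Since $X^v_T$ is integrable, $J<\infty$. Since $J(0)$ is finite, the terminal utility of a maximizer is integrable. By selection, every element of $\cA(C)$ is the exposure of an admissible strategy. Thus $A=C$ is the investor's problem, and $A=\bC$ is its relaxation. We consider two conditions.

\medskip
\noindent\textbf{(H0)} $\bC$ is convex.

\smallskip
\noindent\textbf{(HS)} $\bC$ is star-shaped: $\lambda\bC\subset\bC$ for $0\le\lambda\le1$.
\medskip

The other alternatives listed under (H0) in \cite{NS} are special cases, in which $C$ is $\R^d$ or a product of intervals. Clearly (H0) implies (HS). So does (B2), under which $C$ consists of two rays from the origin.

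\begin{lemma}\label{closure}
Under {\rm(HS)}, the value of \eqref{P} is the same for $A=C$ and $A=\bC$.
\end{lemma}

\section{The FBSDE characterization}

\subsection{Background: subgradients and marginal utility}

For $v\in A_t$ define
\[
\nabla f_A(v)=\{p\in\R^d:\ p\cdot h\le f(v+h)-f(v)\text{ whenever the segment }[v,v+h]\text{ lies in }A_t\}.
\]
This is the generalized subgradient of \cite{NS}, translated by $\cZ^0$. Indeed, the directional derivative used there is $+\infty$ unless an initial segment lies in the set, and is then the infimum of the difference quotients. By convexity of $f$, the set $\nabla f_A(v)$ is nonempty, and it suffices to test short segments.

A \emph{solution of the FBSDE for $A$} consists of continuous processes $X,\zeta$ and processes $M,v$, with $v\in A$ and $\int_0^T(|M|^2+|v|^2)\dd t<\infty$ a.s., such that
\begin{align}
X_t&=X^v_t,\label{F1}\\
\zeta_t&=H_L-\int_t^TM_s\dd W_s+\int_t^T\Big(\frac12\frac{U'''}{U''}(X_s+\zeta_s)|v_s+M_s|^2-f(v_s)\Big)\dd s,\label{F2}\\
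0&\in U''(X_t+\zeta_t)(v_t+M_t)-U'(X_t+\zeta_t)\nabla f_A(v_t).\label{F3}
\end{align}
Write $\cH_A(t,X_t,\zeta_t,M_t)$ for the set of $v_t\in A_t$ satisfying \eqref{F3}. Then $\cZ^0+\cH_A$ is the set-valued coefficient of \cite{NS}, and \eqref{F1}--\eqref{F3} is their FBSDE.

On $C$ we have $\nabla f_{\bC}\subset\nabla f_C$, with equality wherever $C$ and $\bC$ agree locally. Hence $\cH_{\bC}\cap C\subset\cH_C$, with equality if the two sets agree near every point of $C$. Under (H0) and for $A=\bC$, condition \eqref{F3} says that $v$ minimizes the strictly convex, coercive function
\begin{equation}\label{prox}
w\mapsto U'(X+\zeta)f(w)-\tfrac12U''(X+\zeta)|w+M|^2,\qquad w\in\bC .
\end{equation}
So $\cH_{\bC}$ is then single-valued, and the inclusion is a genuine equation.

The following change of variables is that of \cite{H}.

\begin{lemma}\label{ito}
Let $X=X^v$. The formulas $R=U'(X+\zeta)$ and $\beta=U''(X+\zeta)(v+M)$ give a bijection between the solutions $(\zeta,M)$ of \eqref{F2} and the local martingales $R=R_0+\int\beta\dd W$ with values in $U'(\R)$ and $R_T=U'(X_T+H_L)$. Condition \eqref{F3} becomes $\beta\in R\,\nabla f_A(v)$.
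\end{lemma}

\subsection{Necessity and sufficiency}

\begin{theorem}\label{nec}
Let $A=C$ or $A=\bC$, and let $v$ be a maximizer in \eqref{P}. Assume either {\rm(HS)} or

\smallskip
\noindent{\rm\textbf{(HU)}} $\E[U(X^v_T+H_L-\delta)]>-\infty$ for some $\delta>0$.
\smallskip

\noindent Then there are $\zeta$ and $M$ such that $(X^v,\zeta,M,v)$ solves the FBSDE for $A$ and $U'(X^v+\zeta)$ is a martingale.
\end{theorem}

\begin{remark}
This is the conclusion of Theorems 3.2 and 3.4 of \cite{NS}, where the hypothesis is $U'(X_T^v+H_L)\in L^{1+\epsilon}$. Under (H0) or (B2) we need no such hypothesis. In general it implies (HU) whenever $U'(x-\delta)\le c\,(1+|x|+|U(x)|+U'(x)^{1+\epsilon})$ for all $x$, for instance if risk aversion is bounded. On its own it is not enough, by Proposition \ref{ex2}.
\end{remark}

\begin{theorem}\label{suf}
Assume {\rm(H0)} and that $\psi=U'/U''$ is bounded. Let $(X,\zeta,M,v)$ solve the FBSDE for $\bC$, with
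\begin{equation}\label{int}
U'(X_T+H_L)\in L^2,\qquad U(X_T+H_L)\in L^1,\qquad \|M\|<\infty .
\end{equation}
Suppose that {\rm(a)} $U'(X+\zeta)$ is a martingale, which holds if its supremum is integrable, or {\rm(b)} $\zeta$ is bounded below. Then $v$ is the unique maximizer in $\cA(\bC)$. The investor's problem has a solution if and only if $v\in C$ a.e. In that case the optimal strategies are those with $\cZ^\theta=\cZ^0+v$, and $(X,\zeta,M,v)$ also solves the FBSDE for $C$.
\end{theorem}

\begin{remark}
Case (a) contains case (a) of \cite[Theorem 3.6]{NS}, where uniqueness is asserted for Lipschitz or strictly convex $g$. Alternative (b) there is that $1/\psi$ is bounded, and its proof begins by inferring that $\zeta$ is bounded. Proposition \ref{ex1} shows that this inference fails.
\end{remark}

\subsection{Examples}

The next two propositions show that neither correction can be omitted.

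\begin{proposition}\label{ex1}
There is a model satisfying {\rm(HL)}, {\rm(B1)} and {\rm(H0)}, with $U(x)=-e^{-x}$, in which a solution of the FBSDE satisfies \eqref{int} but is not optimal.
\end{proposition}

\begin{proposition}\label{ex2}
There is a model satisfying {\rm(HL)} and {\rm(B1)}, with a maximizer $v\in\cA(C)$ such that $U'(X^v_T+H_L)\in L^2$, for which the conclusion of Theorem \ref{nec} fails.
\end{proposition}

\subsection{Existence of solutions}

\begin{theorem}\label{exist}
Assume {\rm(H0)} and one of the following, with constants $K_1,K_2>0$.
\begin{itemize}
\item[(i)] $g(t,z)\ge-K_1+K_2|z|^2$.
\item[(ii)] $H_L=0$ and $g(t,z)=\alpha|z|^2+l(t,z)$, with $\alpha\ge0$ and $l$ uniformly Lipschitz in $z$. In place of the standing assumptions, $U$ is differentiable on $\R$ and constant on $[w_0,\infty)$, where $w_0\ge x_0$. Its restriction to $(-\infty,w_0]$ is $C^3$ and satisfies $U''<0$ and $U(x)\le K_1-K_2x^2$.
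\item[(iii)] $U(x)=a-be^{-\gamma x}$ with $b,\gamma>0$.
\end{itemize}
Then the FBSDE for $\bC$ has a solution. In cases {\rm(i)} and {\rm(ii)} it can be chosen so that $v$ maximizes $J$ over $\cA(\bC)$.
\end{theorem}

\begin{remark}
This is Theorem 3.14 of \cite{NS} without the growth conditions on $U'$ and the differentiability of $l$. In (ii) we have written out what is implicit there. The quadratic bound can only hold to the left of $w_0$, wealth must start in that half-line, and $U''$ must not vanish on it because \eqref{F2} divides by $U''$.
\end{remark}

\section{Conclusion}

Stopping a perturbation makes its effect on wealth bounded, and scaling towards zero exposure keeps its expected utility finite. For star-shaped sets of exposures these two observations turn every maximizer into a solution of the FBSDE. For convex sets, the converse and the existence theorem then need only short standard arguments. The examples show that some hypothesis is needed when scaling is impossible, and that verification must exclude strict local martingales.

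\appendix

\section{Proofs for Section 2}

\begin{proof}[Proof of Lemma \ref{closure}]
Let $w\in\cA(\bC)$ and $0<\lambda<1$, and put $u=(1-\lambda)w\in\cA(\bC)$. By selection, $u$ is a uniform limit of $C$-valued processes. By \eqref{basic} we can thus choose $u^k\in\cA(C)$ with $|u^k-u|\le1$ such that $D^k=X^{u^k}-X^u$ satisfies $\P(\sup_t|D^k_t|\ge\lambda2^{-k-1})\le1/k$. Set $\tau_0=0$ and
\[
\tau_k=\inf\{t\ge\tau_{k-1}:|D^k_t-D^k_{\tau_{k-1}}|=\lambda2^{-k}\}\wedge T .
\]
Then $\P(\tau_k<T)\le1/k$, so setting $v=u^k$ on $(\tau_{k-1},\tau_k]$ defines an element of $\cA(C)$. It satisfies $X^v_T\ge X^u_T-\lambda\ge(1-\lambda)X^w_T+\lambda(x_0-1)$. Hence $J(v)\ge(1-\lambda)J(w)+\lambda\E[U(x_0-1+H_L)]$. Let $\lambda\downarrow0$.
\end{proof}

\section{Proofs of the results in Section 3}

\begin{proof}[Proof of Lemma \ref{ito}]
In terms of $Y=X+\zeta$, equation \eqref{F2} reads
\[
\mathrm dY=(v+M)\dd W-\frac12\frac{U'''}{U''}(Y)|v+M|^2\dd t,\qquad Y_T=X_T+H_L .
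\]
Apply It\^o's formula to $U'(Y)$ for one direction, and to $(U')^{-1}(R)$ for the other.
\end{proof}

If $\mathrm dR=\beta\dd W$ and $\Delta=X^{v+h}-X^v$, the product rule gives
\begin{equation}\label{key}
\mathrm d(R\Delta)=\Gamma(h)\dd t+(\Delta\beta+Rh)\dd W,\qquad
\Gamma(h)=\beta\cdot h-R\big(f(v+h)-f(v)\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{nec}]
Under (HS) we may assume $A=\bC$, by Lemma \ref{closure} and the inclusion $\nabla f_{\bC}\subset\nabla f_C$. Put $\xi=X^v_T+H_L$ and $G=X^v_T-x_0$.

\smallskip
\emph{Step 1: scaling.} We claim that $U'(\xi)\in L^1$, and that
\begin{equation}\label{foc}
\E[U'(\xi)\Delta_T]\le0
\end{equation}
whenever $h$ is bounded, $v+h/k\in A$ for all integers $k\ge1$, and $\Delta=X^{v+h}-X^v$ satisfies $|\Delta_T|\le1$.

Fix $\lambda\in(0,1)$ under (HS), and $\lambda=0$ otherwise. For $\varepsilon=1/k$ the process $w=(1-\varepsilon\lambda)(v+\varepsilon h)$ lies in $\cA(A)$. By concavity of wealth,
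\[
X^w_T-x_0\ge(1-\varepsilon\lambda)(G+\varepsilon\Delta_T)\ge G+\varepsilon\eta,\qquad \eta=\Delta_T-\lambda(G+1).
\]
So optimality gives $\E[U(\xi+\varepsilon\eta)]\le\E[U(\xi)]$. The left side is finite for small $\varepsilon$. For $\lambda=0$ this follows from (HU). For $\lambda>0$ it holds because $\xi+\varepsilon\eta$ is a convex combination of $\xi$ and the \emph{bounded} variable $\xi+\eta/\lambda$. As $\varepsilon\downarrow0$, the quotients $(U(\xi+\varepsilon\eta)-U(\xi))/\varepsilon$ increase to $U'(\xi)\eta$. By monotone convergence, $U'(\xi)\eta$ is integrable with nonpositive mean.

If $\lambda=0$, this is \eqref{foc}, and $\delta U'(\xi)\le U(\xi)-U(\xi-\delta)$ gives $U'(\xi)\in L^1$. If $\lambda>0$, the choice $h=0$ shows that $U'(\xi)(G+1)$ is integrable. So is $U'(\xi)$, since it is bounded on $\{|G+1|\le1\}$. Now let $\lambda\downarrow0$ to obtain \eqref{foc}.

\smallskip
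\emph{Step 2: stopping.} Let $R_t=\E[U'(\xi)\mid\cF_t]=R_0+\int_0^t\beta\dd W$. Select a process $h$ that satisfies
\[
|h|\le1,\qquad v+h/k\in A\ \text{ for all }k\ge1,\qquad \Gamma(h)>0
\]
at almost every $(t,\omega)$ where such a vector exists, and is zero elsewhere. Let $\Delta=X^{v+h}-X^v$ and $\tau=\inf\{t:|\Delta_t|=1\}\wedge T$. The process $R_t\Delta_{t\wedge\tau}$ has nonnegative drift and is dominated by the uniformly integrable martingale $R$. Localizing in \eqref{key}, and then applying \eqref{foc} to $h\one_{[0,\tau]}$, we get
\[
\E\int_0^\tau\Gamma(h)\dd t=\E[R_T\Delta_\tau]\le0 .
\]
Thus $h=0$ a.e.\ on $[0,\tau]$, which forces $\Delta_\tau=0$ and so $\tau=T$. Hence almost nowhere does such a vector exist, and $\beta\in R\,\nabla f_A(v)$. The martingale $R$ stays in the interval $U'(\R)$ because $R_T$ lies in it. Lemma \ref{ito} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suf}]
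Take $R,\beta$ from Lemma \ref{ito}, and put $Y=X+\zeta$ and $p=\beta/R=(v+M)/\psi(Y)$. As $\bC$ is convex, \eqref{F3} says that
\begin{equation}\label{sub}
p\cdot(w-v)\le f(w)-f(v)\qquad\text{for all }w\in\bC .
\end{equation}
For $w=0$ this gives $p\cdot v\ge f(v)\ge-K|v|$. Multiplying by $\psi(Y)<0$ yields $|v|\le|M|+K\sup|\psi|$. Hence $v\in\cA(\bC)$.

Assume (a). Then $W^\Q=W-\int p\dd t$ is a Brownian motion under $\mathrm d\Q=(R_T/R_0)\dd\P$. For $w\in\cA(\bC)$ put $N=\int(w-v)\dd W^\Q$. By \eqref{sub}, $X^w_T-X_T\le N_T$. By the Cauchy--Schwarz inequality, $\E^\Q[\langle N\rangle_T^{1/2}]<\infty$, so $N$ is a $\Q$-martingale. Therefore
\[
J(w)\le\E[U(Y_T+N_T)]\le\E[U(Y_T)]+\E[R_TN_T]=J(v).
\]
The second inequality is strict unless $N_T=0$, that is, unless $w=v$. So $v$ is the unique maximizer. The assertions about the investor's problem follow from Lemma \ref{closure} and $\cH_{\bC}\cap C\subset\cH_C$.

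It remains to show that (b) implies (a). By \eqref{key} with $h=-v$ and \eqref{sub}, $R(X-x_0)$ is a local submartingale. As $\zeta$ is bounded below, $\E[R_{\tau_j}Y_{\tau_j}]$ is bounded below along a localizing sequence $(\tau_j)$. Moreover $RY^+=U'(Y)Y^+$ is bounded, because a bound on $\psi$ makes $U'$ decay exponentially at $+\infty$. Hence $c=\sup_j\E[R_{\tau_j}Y^-_{\tau_j}]<\infty$, and $\E[R_{\tau_j};R_{\tau_j}>U'(-k)]\le c/k$ for all $k>0$. So $(R_{\tau_j})$ is uniformly integrable, and $R$ is a martingale.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
\emph{Cases (i) and (ii).} Choose $a\in\R$ and $b>0$ with $U(x)\le a+bx$ for all $x$. By \eqref{basic} and Fatou's lemma for the nonnegative function $a+bx-U(x)$, the concave functional $J$ is upper semicontinuous on the closed convex set $\cA(\bC)$. Its superlevel sets are therefore weakly closed. So a maximizer exists as soon as some maximizing sequence is bounded. We need only consider $v$ with $J(v)\ge J(0)$.

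In case (i), and in case (ii) with $\alpha>0$, there are constants $c,c'>0$ with
\[
J(0)\le J(v)\le a+b\,\E\Big[x_0+H_L-\int_0^Tf(v)\dd t\Big]\le c-c'\|v\|^2 ,
\]
which bounds $\|v\|$.

In case (ii), setting $v=0$ once $X^v$ reaches $w_0$ does not decrease $J$. So we may assume $X^v\le w_0$, and then $J(0)\le K_1-K_2\E[(X^v_T)^2]$. If $\alpha=0$, then $|f(v)|\le L|v|$ for some $L$, so $2|xf(v)|\le2L^2x^2+\frac12|v|^2$. It\^o's formula for $e^{2L^2t}(X^v_t)^2$ gives
\[
\tfrac12\|v\|^2\le e^{2L^2T}\,\E[(X^v_T)^2],
\]
which again bounds $\|v\|$.

Thus a maximizer $v$ exists, and in case (i) Theorem \ref{nec} finishes the proof. In case (ii), stop $v$ as above so that $X^v_T\le w_0$, and follow the proof of Theorem \ref{nec}. Up to the conclusion about $\Gamma$, it uses only that $U$ is concave, nondecreasing and differentiable. It gives $\beta\in R\,\nabla f_{\bC}(v)$ on $\{R>0\}$, and this also holds on $\{R=0\}$, where $\beta=0$. Lemma \ref{ito} then applies with the inverse of $U'$ on $(-\infty,w_0]$, which is $C^2$ up to the endpoint $0$ and maps $R_T$ to $X^v_T$.

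\smallskip
\emph{Case (iii).} Put $\Phi(t,m)=\min_{w\in\bC_t}\{f(t,w)+\frac\gamma2|w+m|^2\}$. This function is progressive, since the infimum can be taken over $\cZ^y-\cZ^0$ with $y$ rational. It is convex in $m$, and $-K|m|-K^2/(2\gamma)\le\Phi\le\frac\gamma2|m|^2$. By \cite[Theorem 2.3]{K}, a scalar BSDE with bounded terminal value, whose driver is continuous in $m$ and bounded in absolute value by $c(1+|m|^2)$, has a solution with bounded first component and square integrable second component. Let $(\zeta,M)$ be such a solution of
\[
\zeta_t=H_L-\int_t^TM_s\dd W_s-\int_t^T\Phi(s,M_s)\dd s,
\]
and let $v_t$ be the minimizer in $\Phi(t,M_t)$. Comparison with $w=0$ gives $|v|\le2|M|+2K/\gamma$, so $X=X^v$ is defined. Since $U'''/U''=U''/U'=-\gamma$, the last display is \eqref{F2}, and $v$ minimizes \eqref{prox}, which is \eqref{F3}.
\end{proof}

\section{Proofs for the examples}

In both examples $n=1$ and $x_0=H_{\mathrm M}=0$, so $\cZ^0=0$ and $f=g$.

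\begin{proof}[Proof of Proposition \ref{ex1}]
We use a suicide strategy in the sense of \cite{HP}. Take $T=d=2$, $g=0$, $S=W^1_T$ and $H_L=0$. Then $C=\R\times\{0\}$ and $\nabla f_C=\{0\}\times\R$. Let $v=(1,0)$ until time $1\wedge\inf\{t:|W^1_t|=1\}$, and $v=0$ afterwards. Then $X=X^v$ satisfies $|X|\le1$, and $J(v)<J(0)$ by Jensen's inequality.

Let $R=3$ on $[0,1]$. Afterwards let $R_t=3+\int_1^t(2-s)^{-1}\dd W^2_s$, stopped on reaching $e^{-X_1}<3$, which happens before time $2$ a.s. By Lemma \ref{ito}, $R$ defines a solution of the FBSDE, with $M=-\beta/R-v$. Since $R\ge e^{-1}$, It\^o's formula for $\log R$ and localization give $\|\beta/R\|^2\le2(1+\log3)$. Thus \eqref{int} holds.
\end{proof}

The zero process also solves this FBSDE, so the uniqueness claimed in \cite[Corollary 3.7]{NS} fails as well.

\begin{proof}[Proof of Proposition \ref{ex2}]
We construct a hedge that cannot be scaled down. Any shortfall at time $1$ then has a first-order cost that marginal utility does not detect.

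\smallskip
\emph{Step 1: the market.} Take $T=d=3$, $S=W^2_T+50\sin W^1_T$, $\kappa=10^{-4}$ and $g(t,z)=\chi(t)\varphi(z_2+\kappa z_1)$. Here $\chi\ge0$ is smooth, vanishes on $[0,2]$ and has integral $1$. The function $\varphi\ge0$ is smooth, convex and Lipschitz, vanishes at $0$, and has slope $j\pi/(4\kappa)$ on $[j-\frac13,j+\frac13]$ for $j=0,\dots,7$. Then $\cZ^y_t=(u_x(t,W^1_t,y),y,0)$, where
\[
u_t+\tfrac12u_{xx}+\chi(t)\varphi(y+\kappa u_x)=0,\qquad u(3,x,y)=50y\sin x .
\]
The nonlinearity is smooth and Lipschitz, so Picard iteration in Duhamel's formula gives a unique periodic classical solution, with $u_x$ jointly continuous in $(t,x,y)$. Thus (HL) and (B1)(iv) of \cite{NS} hold. Put $\alpha_t=50e^{(t-3)/2}\in[10,50]$. For $y\in[j,j+\frac14]$, substitution shows that $u=y\alpha_t\sin(x+\frac{j\pi}4\int_t^3\chi)+\varphi(y)\int_t^3\chi$. Hence
\begin{equation}\label{explicit}
\cZ^y_t=y\big(\alpha_t\cos(W^1_t+j\pi/4),\,1,\,0\big),\qquad t\le2,\quad y\in[j,j+\tfrac14],\quad j=0,\dots,7 .
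\end{equation}

For $t\le2$ let $j$ be the first index in $\{2,3,4,5\}$ with $|\cos(W^1_t+j\pi/4)|\ge\cos(\pi/8)$. By \eqref{explicit},
\[
|\cZ_t^{j+2}|\le0.4(j+2)\alpha_t<0.9j\alpha_t\le|\cZ^y_t|\qquad\text{for }y\in[j,j+\tfrac14].
\]
Select a point $z_t$ of least norm in $\{\cZ^y_t:y\ge j\}$. Its second coordinate exceeds $j+\frac14$, and $2\le|z_t|\le140$. Every $w\in C_t$ satisfies $|w|\ge|z_t|$ or $|z_t-w|\ge\frac14$. In either case,
\begin{equation}\label{rigid}
z_t\cdot(z_t-w)\le560\,|z_t-w|^2 .
\end{equation}

\emph{Step 2: the strategy, the utility and the endowment.} Fix times $1=t_1<s_1<t_2<s_2<\dots<2$. Choose $\lambda_k\ge1$ with $\exp(\lambda_k-2\lambda_k^2(s_k-t_k))\le\frac12$, and put $B_k=1120\lambda_ke^{\lambda_k}$. Starting from $a_1=1$, define
\[
r_k=2\sum_{i\le k}(a_iB_i+ia_i^2),\qquad p_k=2^{-k}r_k^{-2},\qquad a_{k+1}=a_kB_k/p_k,\qquad b_k=\sum_{i<k}r_i .
\]
The $r_k$ increase and $r_k\ge2^k$. Let $L_k$ be an event of probability $p_k$ determined by the increments of $W^3$ on $[s_k,t_{k+1}]$.

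We define $v$ and $X=X^v$ in rounds, with $E_1=\Omega$. On $E_k$, let $v=z$ from time $t_k$ until $|X-X_{t_k}|=1$ or until time $s_k$, whichever comes first. Put
\[
F_k=E_k\cap\{X_{s_k}=X_{t_k}-1\},\qquad E_{k+1}=F_k\cap L_k .
\]
At all other times $v=0$. The last round $N=\max\{k:E_k\text{ occurs}\}$ satisfies $\P(N>k)\le2^{-k}$ and $|X_T+N|\le2$. Set
\[
\rho=2+\one_{\{W^2_1>0\}},\qquad R_T=\rho+\sum_kr_k\one_{F_k}(\one_{L_k}-p_k),\qquad R_t=\E[R_T\mid\cF_t].
\]
The summands are orthogonal and $\sum r_k^2p_k=1$. So $R_T\in L^2$ and $b_N+1\le R_T\le b_N+3$.

Choose a smooth convex function $I$ on $(0,\infty)$ with $I(0+)=\infty$ and $I'=-1/r_k$ on $[b_k+1,b_{k+1}]$ for all $k$. Then $I(b_k+1)-I(b_{k+1}+1)\in[1-2^{-k},1]$. Hence $I$ is a decreasing bijection onto $\R$, and $I(R_T)+N$ is bounded. Define $U$ by $U'=I^{-1}$, and put $\xi=I(R_T)$ and $H_L=\xi-X_T$. Then $H_L$ is bounded and $U'(\xi)=R_T\in L^2$. Also $U(\xi)\ge U(0)+\xi R_T$, so $J(v)$ is finite. Finally, $U''\le-r_N$ on $(-\infty,\xi]$.

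For $t<1$ we have $v=0$ and $f=0$, and the integrand of $R$ is $\beta=(0,\beta_2,0)$ with $\beta_2>0$. By \eqref{explicit}, the segment $[0,\cZ^{1/4}]$ lies in $C$ and $\beta\cdot\cZ^{1/4}>0$. Thus $\beta\notin R\,\nabla f_C(v)$. As $R$ is the only martingale ending at $U'(\xi)$, the conclusion of Theorem \ref{nec} fails.

\smallskip
\emph{Step 3: $v$ is optimal.} For $w\in\cA(C)$ put $D=X-X^w=\int(v-w)\dd W+\int g(w)\dd t$. This is a square integrable submartingale, a martingale on $[0,2]$, and $\langle D,W^3\rangle=0$. By Taylor's formula,
\[
J(v)-J(w)\ge\E[R_TD_T]+\tfrac12\E[r_N(D_T^+)^2].
\]
After time $1$ the positive martingale $R$ is driven by $W^3$ alone. So $\E[R_TD_T]\ge\E[\rho D_1]=\E[(\rho-3)D_1]\ge-\E[D_1^+]$, and it suffices to prove
\begin{equation}\label{goal}
\E[D_1^+]\le\tfrac12\E[r_N(D_T^+)^2].
\end{equation}

Put $m_k=\E[D^+_{t_k};E_k]$ and $q_k=\E[(D_T^+)^2;E_k]$. On $E_k$ and for $t\in[t_k,s_k]$, let
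\[
\Lambda_t=\exp\Big(-\lambda_k(X_t-X_{t_k})-\tfrac12\lambda_k^2\int_{t_k}^t|v|^2\dd s\Big)\le e^{\lambda_k},\qquad \ell=(2\Lambda-1)^+ .
\]
Then $\ell$ is a bounded submartingale with $\ell_{t_k}=1$. Off $F_k$, either $X$ has risen by $1$ or $|v|\ge2$ throughout the interval, and in both cases $\Lambda_{s_k}\le\frac12$. Hence $\ell_{s_k}\le B_k\one_{F_k}$. By Tanaka's formula and \eqref{rigid},
\[
\mathrm d\langle\ell,D^+\rangle=-2\lambda_k\Lambda\one_{\{\ell>0,\,D>0\}}\,v\cdot(v-w)\dd t\ge-B_k\one_{\{D>0\}}|v-w|^2\dd t .
\]
So $\ell D^++B_k(D^+)^2$ is a submartingale on this interval, and $m_k\le B_k(\E[D^+_{s_k};F_k]+q_k)$. On $[s_k,t_{k+1}]$ the process $D_t^+\,\P(L_k\mid\cF_t)$ is a submartingale, since its factors have zero covariation. This gives $p_k\E[D^+_{s_k};F_k]\le m_{k+1}$. Together,
\[
a_km_k\le a_kB_kq_k+a_{k+1}m_{k+1}.
\]
Also $a_km_k\le a_k\sqrt{q_k}\le ka_k^2q_k+1/k$. Iterating the first bound, closing with the second and letting $k\to\infty$, we obtain
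\[
m_1\le\sum_i(a_iB_i+ia_i^2)\,q_i=\tfrac12\E[r_N(D_T^+)^2],
\]
which is \eqref{goal}.
\end{proof}

\end{document}
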